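# When Is the Training Objective Enough for Robust Learning? A Dichotomy for Smooth Bounded Losses in Single-Index Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded losses, such as the $S$-divergence losses of rSDNet, are meant to give robustness without any screening of the data. We ask whether a robust classifier can actually be found from such an objective. The learner sees only $N$ values of the average loss, each accurate to $1/N$.

Consider a single-index model with features uniform on a sphere in $\mathbb R^d$ and a known link of bounded variation with non-zero linear signal. Uniform label noise shrinks the signal by a factor $\kappa$, and a fraction $\epsilon$ of the data are arbitrary outliers of norm at most $R$. We determine the minimax error, up to constants, for every regular (smooth, bounded, permutation-equivariant) loss and every $N$ above a polynomial in $d$, $1/\epsilon$ and $\log R$. There are two cases.

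- For every non-symmetric loss, including all rSDNet losses, the error is of the statistically optimal order $\min\{1,\epsilon/\kappa\}$. It is attained in polynomial time from the objective of single-layer networks.
- For every symmetric loss, the class usually recommended against label noise, it is of order $\min\{1,(\epsilon/\kappa)(1+\sqrt d/\log N)\}$, even if arbitrary networks may be evaluated.

Without the single-index model, and assuming bounded second moments of the clean features, a non-symmetric objective also yields one weight-noise covariance that protects the gradients of smooth multilayer networks with a dense first layer. The gradient error is $O(\sqrt\epsilon)$, with a constant that depends on width and smoothness but not on $d$.

**Keywords:** Robust learning; $S$-divergences; symmetric loss; label noise; feature contamination; query complexity.

## 1 Introduction

Training data for neural classifiers may contain both wrong labels and corrupted inputs. A convenient remedy is to replace the cross-entropy by a bounded loss, so that no observation has to be inspected or removed. Jana and Ghosh (2026) ask whether the training objective can, by itself, provide robustness to both kinds of corruption. They propose rSDNet, based on the $S$-divergences of Ghosh et al. (2017b), and study the excess risk and influence function of its population minimizers. Consistency is studied further by Majumdar et al. (2026). These results leave open whether a good classifier can be found from the contaminated objective at a reasonable cost.

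For label noise, the standard criterion is *symmetry*: the loss summed over all labels should be constant (van Rooyen et al., 2015; Ghosh et al., 2017a). The mean absolute error (MAE) is the main example. The rSDNet losses are not symmetric, and their excess risk bound grows with their departure from symmetry.

For outliers in high dimension, polynomial-time methods with dimension-free error are known (Diakonikolas et al., 2016; Awasthi et al., 2017; Diakonikolas et al., 2018). They extend to gradient methods (Diakonikolas et al., 2019; Prasad et al., 2020) and to single-index models (Das et al., 2026). These methods examine individual observations, which a robust objective is supposed to make unnecessary. Boundedness of the loss only says that outliers perturb the objective uniformly by $O(\epsilon)$. For general perturbations of this kind, polynomially many evaluations suffice only when the perturbation shrinks with the dimension, even if the clean objective is convex (Risteski and Li, 2016).

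In this work we show that symmetry decides the question, and that it works against the learner.

1. In a spherical single-index model with known link, Theorem 3.1 gives the minimax error for every regular loss and every budget above a polynomial threshold. Any non-symmetric loss attains the optimal rate in polynomial time. With a symmetric loss the rate is multiplied by $1+\sqrt d/\log N$.
2. Theorem 3.2 gives a corresponding lower bound for noisy gradient training on finite samples, for any architecture with bounded per-example gradients.
3. Theorem 3.3 needs no model for the labels. For clean features with bounded second moments, weight noise learned from a non-symmetric objective makes the gradients of smooth networks robust, uniformly in the parameters.

Several earlier ideas are used. A symmetric objective gives only *correlational* statistical queries (Kearns, 1998; Bshouty and Feldman, 2002). The closest precursor of our dichotomy is due to Feldman (2008, 2009). He showed that such queries cannot learn halfspaces over all distributions, whereas non-linear losses recover all statistical queries when hypotheses are unrestricted. That observation would let one program a filter into the network. Our positive result evaluates only affine networks, and our lower bound concerns a small contamination of one fixed, easy feature distribution.

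The lower bound uses moment matching in a hidden direction (Diakonikolas et al., 2017, 2023). The weight-noise covariance is related to the scatter estimator of Tyler (1987) and to the quadratic outlier scores of Dong et al. (2019). Here it is computed, and takes effect, without scoring any observation.

Section 2 sets out the framework and the algorithm, Section 3 states the guarantees, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Learning through the training objective

### 2.1 Model setup and notations

Observations are pairs $(Y,X)\in\{1,\dots,J\}\times\mathbb R^d$, and $\Delta_J$ is the probability simplex. The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices. A *network* is any Borel map $f:\mathbb R^d\to\mathbb R^J$ giving the logits. It is *single-layer* if it is affine.

Let $P$ be the clean distribution. Under $P^\eta$, each label is replaced with probability $\eta<1-1/J$ by a uniformly chosen different label. The class probabilities $p_j$ then become $\kappa p_j+(1-\kappa)/J$, where
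$$\kappa=1-\frac{J\eta}{J-1}\in(0,1].$$
The training distribution is
$$Q=(1-\epsilon)P^\eta+\epsilon H, \tag{1}$$
where $H$ is any distribution of labels and features with $\|X\|\le R$. Throughout, $d\ge4$, $R\ge\sqrt d$ and $0<\epsilon\le1/2$.

The minimax results use the following model.

**(A1)** Under $P$, the features have the uniform law $U$ on the sphere of radius $\sqrt d$. The class probabilities are $p_u(x)=h(u^\top x)$ for an unknown unit vector $u$. The link $h:\mathbb R\to\Delta_J$ is known and right-continuous, has total variation at most $V$ in the $\ell_1$ norm, and satisfies
$$\mu:=E_U[(h_J-h_1)(X_1)\,X_1]\ge\mu_0>0 .$$

This covers halfspaces, as well as logistic, probit and ordinal models with known slope and thresholds. The error of an estimate $\hat p:\mathbb R^d\to\Delta_J$ is
$$\mathrm{err}_u(\hat p)=\tfrac12E_U\|\hat p(X)-p_u(X)\|_1 .$$
When clean labels are deterministic, this is the clean misclassification probability of the rule that draws its label from $\hat p$.

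Constants $c,C$, and those implicit in $\asymp$, depend only on the loss, $J$, $V$ and $\mu_0$.

### 2.2 Regular losses and the $S$-divergence family

A loss $\ell(j,z)\in[0,1]$, $z\in\mathbb R^J$, is *regular* if:

- it is $C^2$ in $z$, with bounded first and second derivatives, and its second derivative along each line is integrable;
- it is unchanged when the label and the coordinates of $z$ are permuted together;
- $\mathsf d(z):=\ell(J,z)-\ell(1,z)$ is not identically zero.

Put $\bar\ell(z)=J^{-1}\sum_j\ell(j,z)$. The loss is *symmetric* if $\bar\ell$ is constant. The objective $\mathcal L_Q(f)=E_Q\,\ell(Y,f(X))$ satisfies
$$\mathcal L_{P^\eta}(f)=\kappa\,\mathcal L_P(f)+(1-\kappa)E_P\,\bar\ell(f(X)). \tag{2}$$
Thus uniform label noise does not change the minimizers of a symmetric objective.

Let $p=\mathrm{softmax}(z)$. Up to an increasing affine transformation, the rSDNet loss is
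$$\ell_{\beta,\lambda}(j,z)=\sum_ip_i^{1+\beta}-\frac{1+\beta}{B}\,p_j^B,$$
where $0\le\beta\le1$, $A=1+\lambda(1-\beta)>0$ and $B=\beta-\lambda(1-\beta)>0$. The family contains the density power divergence losses with $0<\beta\le1$, the Brier score and the generalized cross-entropy with exponent in $(0,1)$.

**Lemma 2.1.** *Every rSDNet loss, rescaled to $[0,1]$, is regular and non-symmetric. The MAE loss $1-p_j$ is regular and symmetric.*

Permuting the output nodes gives two useful identities. Let $\Pi_1,\dots,\Pi_J$ be the cyclic shifts, let $\Pi$ exchange coordinates $1$ and $J$, and put $s(j)=\mathbb I(j=J)-\mathbb I(j=1)$. Then
$$\frac1J\sum_i\mathcal L_Q(\Pi_if)=E_Q\,\bar\ell(f(X)), \tag{3}$$
$$\mathcal L_Q(f)-\mathcal L_Q(\Pi f)=E_Q[s(Y)\,\mathsf d(f(X))]. \tag{4}$$
For two classes, this is the even–odd factorization of Patrini et al. (2016).

### 2.3 Learners and their budget

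A learner with *budget* $N$ chooses at most $N$ networks $f$, adaptively and possibly at random. For each it receives a number within $1/N$ of $\mathcal L_Q(f)$, and it has no other access to the data. It knows the loss, the link, $\epsilon$ and $R$. Under (1) and (A1), define
$$\mathcal E_\ell(N)=\inf_{\text{learners}}\ \sup_{u,\,H,\,\text{valid answers}}E\,\mathrm{err}_u(\hat p).$$

By Hoeffding's inequality, empirical objectives on fresh batches of size $O(N^2\log(N/\epsilon))$ give valid answers with probability at least $1-\epsilon$. A polynomial budget therefore needs only polynomially many observations.

Running time counts real arithmetic and standard matrix operations, evaluations of the link and of the loss with its derivatives, and draws from fixed univariate laws. The constant $\mu$ is treated as given.

### 2.4 The weight-noise algorithm

For $\Sigma\succeq0$ and a feature distribution $D$, write
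$$q(x)=x^\top\Sigma x,\qquad M_D(\Sigma)=E_D\!\left[\frac{XX^\top}{1+q(X)}\right].$$
Adding $N(0,\Sigma)$ noise to a weight vector damps the gradient of a bounded loss at $x$ to order $(1+q(x))^{-1/2}\|x\|$. We want $\Sigma$ to have small trace, so that clean data are hardly affected. We also want $M_D(\Sigma)$ to be bounded, so that outliers cannot act together in any direction.

The algorithm has parameters $\sigma\in(0,1]$ and $\Lambda\ge1$, and uses a constant $K_0$ determined by the loss. It starts from $S=0$.

1. Put $\Sigma=\sigma^2(I/d+S)$.
2. From objective values at random single-layer networks, compute a symmetric matrix $\widehat M$ with
$$M_D(\Sigma)-I\preceq\widehat M\preceq K_0M_D(\Sigma)+I .$$
3. If $\widehat M\preceq(4K_0\Lambda+1)I$, return $\Sigma$. Otherwise take a top unit eigenvector $v$ of $\widehat M$, replace $S$ by $(1-\frac1{2d})S+\frac1{2d}vv^\top$, and repeat.

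Step 2 is where non-symmetry is needed. It is a Monte Carlo evaluation of formula (8) below.

**Lemma 2.2.** *Let $\ell$ be regular and non-symmetric, and let $\|X\|\le R$ under $Q$. Let $D$ be the feature law of $Q$ or, under (1) and (A1), the feature law of $H$. Suppose that $E_D[q/(1+q)]\le\Lambda\sigma^2$ whenever $\operatorname{tr}\Sigma\le2\sigma^2$. Then, with probability at least $1-\delta$, the algorithm returns $\Sigma$ with*
$$\Sigma\succeq\sigma^2I/d,\qquad\operatorname{tr}\Sigma\le2\sigma^2,\qquad M_D(\Sigma)\preceq C\Lambda I .$$
*It evaluates only single-layer networks. Its budget and time are polynomial in $d,1/\sigma,1/\epsilon,1/\delta$ and $\log R$.*

## 3 Theoretical guarantees

### 3.1 The optimal error at each budget

**Theorem 3.1 (Dichotomy).** *Assume (1) and (A1), and let $\ell$ be regular. There is a constant $C_0$ such that the following hold for all $N\ge(d\log R/\epsilon)^{C_0}$.*

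*(a) If $\ell$ is not symmetric, then*
$$\mathcal E_\ell(N)\asymp\min\Big\{1,\ \frac\epsilon\kappa\Big\}.$$
*The upper bound is attained using only single-layer networks, in time polynomial in $d$, $1/\epsilon$ and $\log R$. The lower bound holds even if $Q$ is known exactly.*

*(b) If $\ell$ is symmetric, then*
$$\mathcal E_\ell(N)\asymp\min\Big\{1,\ \frac\epsilon\kappa\Big(1+\frac{\sqrt d}{\log N}\Big)\Big\}.$$
*The lower bound uses only outliers on the same sphere as the clean features. The upper bound uses non-affine networks and makes no claim about running time.*

*Neither upper bound requires knowledge of $\eta$.*

**Example 3.1.** Take halfspace labels, a fixed $\eta$, $R=\sqrt d$ and $\epsilon=d^{-1/4}$. Every rSDNet objective yields clean error $O(d^{-1/4})$ in polynomial time. With MAE, error below a small constant needs budget $\exp(\Omega(d^{1/4}))$, and error $O(d^{-1/4})$ needs $\exp(\Omega(\sqrt d))$.

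The minimizers of the MAE objective are nevertheless good. Here $\mathcal L_P(f)=\mathrm{err}_u(\mathrm{softmax}\circ f)$. By (1) and (2), every $f$ within $\epsilon$ of the infimum of $\mathcal L_Q$ has error at most $4\epsilon/\kappa$. The difficulty lies entirely in finding such an $f$.

### 3.2 Noisy gradient training with a symmetric loss

The obstruction does not depend on adversarial rounding of the answers. Let $f_\theta$ be any parametrized network such that $\ell(j,f_\theta(x))$ is differentiable in $\theta$, with gradient norm at most $K$ for all $\theta$, all $j$ and all $x$ on the sphere.

Draw an independent sample from $Q$. At each of $N$ steps, the learner chooses $\theta$ from the earlier responses by any rule, such as Adam. It receives the gradient of the empirical objective on a batch of $n$ observations, plus independent $N(0,\varsigma^2I)$ noise. The batches are fixed in advance and may overlap.

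**Theorem 3.2.** *Assume (1) and (A1), with $\epsilon\le\kappa$, and let $\ell$ be symmetric. For every such procedure there are $u$, and $H$ supported on the sphere, for which the expected clean accuracy of the final classifier is at most*
$$\max_jP(Y=j)+\frac K{2\varsigma}\sqrt{N\Big(\frac1n+530\,e^{-\epsilon\sqrt d/(10J\kappa)}\Big)} .$$

The first term is the accuracy of a constant prediction. The bound does not involve the number of parameters.

### 3.3 Stability of gradients in multilayer networks

We now drop (A1). Consider networks with a dense first layer $W\in\mathbb R^{m\times d}$ and remaining parameters $\vartheta$ in an open set. They may be trained with any loss $\ell'$ satisfying the following condition.

**(A2)** The loss at $(j,x)$ is $F_j(Wx,\vartheta)\in[0,1]$. Each $F_j(a,\vartheta)$ is $C^1$, and its gradient is bounded by $K\ge1$ and is $K$-Lipschitz in $a$.

For example, this holds for regular losses and $\tanh$ networks of any depth with $\vartheta$ in a bounded set. The constant $K$ then does not depend on $d$, and $W$ is unrestricted.

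Write $\theta=(W,\vartheta)$, let $\mathcal L'_Q(\theta)$ be the objective of $\ell'$, and define
$$\mathcal L'_{Q,\Sigma}(\theta)=E\,\mathcal L'_Q(W+\Xi\Sigma^{1/2},\vartheta),$$
where $\Xi$ has independent standard normal entries.

**Theorem 3.3.** *Let $\ell$ be regular and non-symmetric. Let $P$ satisfy $E_PXX^\top\preceq I$. Let $Q$ be within total variation distance $\epsilon$ of $P^\eta$, with $\|X\|\le R$ under $Q$.*

*From the single-layer objective of $\ell$, with budget and time polynomial in $d,1/\epsilon,1/\delta,\log R$, one can compute $\Sigma$ with $\operatorname{tr}\Sigma\le2\epsilon$ such that, with probability at least $1-\delta$,*
$$\sup_\theta\big\|\nabla\mathcal L'_{Q,\Sigma}(\theta)-\nabla\mathcal L'_{P^\eta}(\theta)\big\|\le CK\sqrt{m\epsilon} \tag{5}$$
*simultaneously for all networks and losses satisfying (A2).*

If $\ell'$ is symmetric, (2) gives $\nabla\mathcal L'_{P^\eta}=\kappa\nabla\mathcal L'_P$. One may take $\ell'=(1+\ell-\bar\ell)/2$, whose objective is obtained from that of $\ell$ by (3). Under (A2), a single rSDNet loss therefore supplies an objective that resists both corruptions. Each of its stationary points has clean $\ell'$-gradient at most $CK\sqrt{m\epsilon}/\kappa$.

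**Remark 3.1.** The theorem applies also to empirical distributions. Its order $\sqrt\epsilon$ cannot be improved. Let $\eta=0$, and let $Q$ be the point mass at $(j,0)$. The clean law could be $Q$ itself, or the law that moves mass $\epsilon$ to a feature of norm $\epsilon^{-1/2}$. At $W=0$, their $W$-gradients differ by $\sqrt\epsilon\,\|\nabla_aF_j(0,\vartheta)\|$.

## 4 Concluding remarks

In the single-index model, a regular training objective is enough for efficient, dimension-free robustness exactly when its loss is not symmetric. The label average $\bar\ell$ causes the bias under label noise in (2). It is also the only source of label-free information in the objective, and that information is what neutralizes the outliers.

The results concern corrupted training data, not attacks at test time. The positive results use a specific algorithm and do not assert that Adam on the unmodified rSDNet objective is robust. Theorem 3.3 controls gradients, not global optimality. Matching rates for unknown links and multi-index models remain open.

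## Appendix A. Proof of the results

### A.1 Proof of Lemma 2.1

Each loss is a linear combination of a constant and functions $p_i^a$ with $a>0$. Derivatives of $p_i^a$ in $z$ equal $p_i^a$ times polynomials in $p$, so they are bounded. Along a line, the polynomial factor of the second derivative is a ratio of finite real exponential sums. It vanishes identically or has finitely many zeros. The first derivative is thus bounded and piecewise monotone, so the second is integrable. The other regularity conditions, and the symmetry of MAE, are immediate.

If $\ell_{\beta,\lambda}$ were symmetric, continuity up to an edge of the simplex would make
$$t^{1+\beta}+(1-t)^{1+\beta}-\frac{1+\beta}{BJ}\{t^B+(1-t)^B\}$$
constant on $(0,1)$. Since $A+B=1+\beta$, we have $0<B<1+\beta\le2$. If $B\ne1$, the second derivative is asymptotic to a non-zero multiple of $t^{B-2}$ as $t\downarrow0$. If $B=1$, then $\beta>0$ and the function is strictly convex. Both cases are contradictions. ∎

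### A.2 Proof of Lemma 2.2

We use the following fact repeatedly. Suppose a target equals $E[\mathsf W\mathsf V]$, where $\mathsf V\in[-1,1]$ is the value of a random query and $\mathsf W$ is a known random vector with $E\|\mathsf W\|^2\le\Omega^2$. Average $n$ independent copies, using answers within $\tau$ of $\mathsf V$. However the answers are chosen, the expected error is at most
$$\Omega(n^{-1/2}+\tau). \tag{6}$$
If $\Omega$ is polynomial, Markov's inequality gives any inverse-polynomial accuracy and failure probability at polynomial cost. Expectations under $U$ are simulated in the same way, without queries.

**Step 1: a label-free function.** Choose $z_0,z_1$ so that $\phi(t)=\bar\ell(z_0+tz_1)$ is not constant. By (3), $E_Q\phi(w^\top X+b)$ is an average of $J$ single-layer queries. Under (1) and (A1),
$$E_H\phi(w^\top X+b)=\epsilon^{-1}\{E_Q\phi(w^\top X+b)-(1-\epsilon)E_U\phi(w^\top X+b)\}.$$
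So $E_D\phi(w^\top X+b)$ is available for either choice of $D$.

Since $\phi''\in L^1$ and $\phi$ is bounded, $\phi'$ tends to zero at $\pm\infty$. Integration by parts gives $\phi'\in L^2$. Also $\phi''\in L^1\cap L^\infty\subset L^2$, and $\phi''\not\equiv0$. Define
$$e(t)=\int\phi''(b)\{\phi(b+t)-\phi(b)\}\,db=\frac12\int\{\phi'(b+t)-\phi'(b)\}^2db, \tag{7}$$
where the second equality is integration by parts.

The function $e$ is continuous. It is positive for $t\ne0$, because a non-zero $L^2$ function is not periodic. Moreover, $e(t)/t^2\to\|\phi''\|_2^2/2$ at zero and $e(t)\to\|\phi'\|_2^2$ at infinity. Hence $e(t)\asymp t^2/(1+t^2)$. For $g_1\sim N(0,1)$, the function $\Gamma(a)=E\,e(ag_1)$ therefore satisfies
$$c_1\frac{a^2}{1+a^2}\le\Gamma(a)\le c_2\frac{a^2}{1+a^2}$$
with positive constants $c_1,c_2$.

**Step 2: computing $\widehat M$.** Differentiating the normal density gives $a\Gamma'(a)=E[e(ag_1)(g_1^2-1)]$. For $g\sim N(0,I)$ and $y=\Sigma^{1/2}x\ne0$, so that $\|y\|^2=q$, it follows that
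$$E[e(a\,g^\top y)(gg^\top-I)]=a\sqrt q\,\Gamma'(a\sqrt q)\,\frac{yy^\top}q .$$
Put $a_0^2=c_1/\{2c_2(1+2R^2)\}$ and integrate against $da/a$ on $[a_0,1]$. The term of (7) that does not involve $t$ drops out, since $E(gg^\top-I)=0$. We obtain
$$\begin{aligned}\widetilde M&:=\frac2{c_1}\int_{a_0}^1\!\!\int\phi''(b)\,E_g\Big[E_D\phi(a\,g^\top\Sigma^{1/2}X+b)\;\Sigma^{-1/2}(gg^\top-I)\Sigma^{-1/2}\Big]db\,\frac{da}a\\&=\frac2{c_1}E_D\Big[\frac{\Gamma(\sqrt q)-\Gamma(a_0\sqrt q)}q\,XX^\top\Big].\end{aligned} \tag{8}$$
Points with $X=0$ contribute zero.

Throughout the algorithm, $S\succeq0$ and $\operatorname{tr}S\le1$. Thus $q\le2R^2$, and $\Gamma(a_0\sqrt q)\le c_1q/\{2(1+q)\}$. With $K_0=2c_2/c_1$,
$$M_D(\Sigma)\preceq\widetilde M\preceq K_0M_D(\Sigma).$$
Sample $g$, sample $a$ log-uniformly, and sample $b$ with density proportional to $|\phi''|$. The first line of (8) then has the form required by (6), with $\Omega\le Cd^2\log R/(\sigma^2\epsilon)$. An estimate within $1$ of $\widetilde M$ serves as $\widehat M$.

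**Step 3: termination.** If the algorithm stops, then $M_D(\Sigma)\preceq(4K_0\Lambda+2)I$. Otherwise $v^\top M_D(\Sigma)v\ge4\Lambda$. Consider the potential
$$\Phi=E_D\log\frac{1+q(X)}{1+\sigma^2\|X\|^2/d}\in[0,\log(1+d)].$$
An update multiplies $1+q(x)$ by $1+y_1-y_2$, where
$$y_1=\frac{\sigma^2(v^\top x)^2}{2d(1+q)}\le\frac12,\qquad y_2=\frac{\sigma^2x^\top Sx}{2d(1+q)}\le\frac q{2d(1+q)} .$$
Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we have $\log(1+y_1-y_2)\ge(y_1-3y_2)/2$. So $\Phi$ increases by at least
$$\frac{\sigma^2}{4d}\{v^\top M_D(\Sigma)v-3\Lambda\}\ge\frac{\sigma^2}{4d}.$$
There are at most $4d\sigma^{-2}\log(1+d)$ updates while the estimates are accurate, and we halt the algorithm if this number is exceeded. A union bound over the rounds completes the proof. ∎

### A.3 Two auxiliary lemmas

Assume (A1). For $w\ne0$, put $s_w(x)=\|w\|\,(h_J-h_1)(w^\top x/\|w\|)$, and put $s_0=0$. Rotation invariance gives $E_U[s_w(X)X]=\mu w$. With $w_0=(1-\epsilon)\kappa u$, every bounded function $k$ satisfies
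$$E_Q[s(Y)k(X)]=E_U[s_{w_0}(X)k(X)]+\epsilon E_H[s(Y)k(X)]. \tag{9}$$

**Lemma A.1.** *Let $V'=1+6V$. For unit vectors $u,u'$ and arbitrary $w,w'$,*
$$\frac{\mu^2}{6V}\|u-u'\|\le\mathrm{err}_u(p_{u'})\le\frac V4\|u-u'\|, \tag{10}$$
$$E_U\big[|s_w-s_{w'}|(X)\,XX^\top\big]\preceq V'\|w-w'\|\,I. \tag{11}$$

*Proof.* Let $\Delta=\|p_u(X)-p_{u'}(X)\|_1$. Condition on the component $X_\perp$ orthogonal to a plane containing $u$ and $u'$. The remaining component is uniform on a circle whose radius $\varrho$ is determined by $X_\perp$.

For any threshold $b$, the sets $\{u^\top x\ge b\}$ and $\{u'^\top x\ge b\}$ are arcs of this circle. They differ by a rotation through an angle at most $\pi\|u-u'\|/2$, so their symmetric difference has probability at most $\|u-u'\|/2$. Integrating over $b$ against the variation measure of $h$ gives
$$E[\Delta\mid X_\perp]\le V\|u-u'\|/2 .$$
This proves the upper bound in (10).

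For a unit vector $v$, we have $(v^\top X)^2\le2\varrho^2+2(v^\top X_\perp)^2$, and the right side has mean at most $6$. Hence $E[\Delta(v^\top X)^2]\le3V\|u-u'\|$. Taking $v$ parallel to $u-u'$ gives
$$\mu\|u-u'\|=E[(s_u-s_{u'})\,v^\top X]\le\{3V\|u-u'\|\,E\Delta\}^{1/2},$$
which is the lower bound.

Finally, let $u,u'$ be the directions of $w,w'$. Then $|s_w-s_{w'}|\le\|w\|\Delta+\|w-w'\|$ and $\|w\|\,\|u-u'\|\le2\|w-w'\|$. This proves (11). ∎

In particular, since $\|w_0\|\ge\kappa/2$, the direction $\hat u$ of any vector $\hat w$ (arbitrary if $\hat w=0$) satisfies
$$\mathrm{err}_u(p_{\hat u})\le V\|\hat w-w_0\|/\kappa. \tag{12}$$

The next lemma constructs the contamination. Suppose that $X\sim U$ is written as $X=\mathsf x(\xi,\omega)$, where $\mathsf x$ takes values in the sphere. Here $\omega$ is uniform on the unit sphere of $\mathbb R^{d'}$, $d'\in\{d-1,d\}$, and is independent of $\xi$. Suppose also that a family of directions $u(v)$, indexed by unit vectors $v\in\mathbb R^{d'}$, satisfies
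$$p_{u(v)}(X)=\mathsf h(\xi,t),\qquad t=v^\top\omega .$$
Let $\rho$ be the law of $t$, and put
$$\bar{\mathsf h}(\xi)=\int\mathsf h(\xi,t)\rho(dt),\qquad\mathsf a=E\big[|t|\,\|\mathsf h(\xi,t)-\bar{\mathsf h}(\xi)\|_1\big].$$
Call a vector-valued Borel function $\psi(j,x)$ *balanced* if $\sum_j\psi(j,x)=0$ and $\|\psi\|\le1$ on the sphere.

**Lemma A.2.** *Let $r\ge0$ be an integer with $\pi Jr\kappa\,\mathsf a\le\epsilon$. There are contaminating laws $H_v$ on the sphere, giving laws $Q_v$ in (1), with the following property. For each balanced $\psi$ there is a vector $\psi_0$, not depending on $v$, such that for uniform $v$,*
$$\big(E_v\|E_{Q_v}\psi-\psi_0\|^2\big)^{1/2}\le\gamma_r:=3\cdot2^{-r/2}+18e^{-d/8}.$$

*Proof.* The case $r=0$ is trivial. Let $r\ge1$.

*Construction.* The interpolation formula of M. Riesz (Zygmund, 1959, Chapter X) gives numbers $a_i,\alpha_i$ with $\sum_{i=1}^{2r}|a_i|=r$ such that
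$$T'(\alpha)=\sum_ia_iT(\alpha+\alpha_i)$$
for every trigonometric polynomial $T$ of degree at most $r$. Apply it to $T(\alpha)=k(\frac12\sin\alpha)$, where $k$ is a polynomial of degree at most $r$. For $|t|\le1/2$,
$$k(t)-k(0)=\int_0^{\arcsin2t}\sum_ia_i\,k\big(\tfrac12\sin(\alpha+\alpha_i)\big)d\alpha=:\int k\,d\nu^t. \tag{13}$$
The signed measure $\nu^t$ defined by this expression is supported on $[-1/2,1/2]$. It has total mass zero and variation norm at most $\pi r|t|$.

For fixed $\xi$, define signed measures
$$\zeta_j(dt)=(1-\epsilon)\kappa\{\mathsf h_j(\xi,t)-\bar{\mathsf h}_j(\xi)\}\rho(dt),\qquad\nu_j=\int_{|t|\le1/2}\nu^t\,\zeta_j(dt).$$
Each has total mass zero. Also $\sum_j|\zeta_j|\le2\rho$ and $E_\xi\sum_j\|\nu_j\|\le\pi r\kappa\,\mathsf a\le\epsilon/J$, where the norm is the variation norm.

Give label $j$ the non-negative measure $\sum_i|\nu_i|-\nu_j$ in the variable $t$. Integrate over the clean law of $\xi$, and take $\omega$ uniform on $\{v^\top\omega=t\}$. The resulting measure on labelled points has mass at most $\epsilon$. Complete it to $\epsilon H_v$ with features from $U$ and independent uniform labels.

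*Reduction to an operator bound.* Let $A_tk(v)$ be the mean of a function $k$ over $\{\omega:v^\top\omega=t\}$. Put
$$\psi_{j,\xi}(\omega)=\psi(j,\mathsf x(\xi,\omega)),\qquad\psi_0=(1-\epsilon)\kappa\sum_jE[\bar{\mathsf h}_j(\xi)\psi(j,X)].$$
A measure shared by all labels contributes nothing to the integral of a balanced function. Therefore
$$E_{Q_v}\psi-\psi_0=E_\xi\sum_j\int A_t\psi_{j,\xi}(v)\,(\zeta_j-\nu_j)(dt). \tag{14}$$

We use two standard facts (Atkinson and Han, 2012, Chapter 2). By the Funk–Hecke formula, the $L^2$ contraction $A_t$ multiplies spherical harmonics of degree $l$ by a polynomial $G_l(t)$ of degree $l$. By Laplace's formula,
$$G_l(t)=E\big(t+\mathrm i\sqrt{1-t^2}\,Z\big)^l,$$
where $Z$ is a coordinate of a uniform unit vector in $\mathbb R^{d'-1}$.

In $\mathbb R^n$, such a coordinate exceeds $1/2$ in absolute value with probability at most $2e^{-n/8}$ (Ball, 1997). Thus $|G_l|\le1$ on $[-1,1]$, and
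$$|G_l(t)|\le2^{-l/2}+2e^{-(d'-1)/8}\qquad(|t|\le1/2).$$

*The multipliers.* Let $\lambda_{jl}=\int G_l\,d(\zeta_j-\nu_j)$. For $l\le r$, (13) and the zero mass of $\zeta_j$ give
$$\lambda_{jl}=\int_{|t|>1/2}\{G_l(t)-G_l(0)\}\,\zeta_j(dt).$$
For $l>r$, use the bound on $G_l$. In both cases,
$$|\lambda_{jl}|\le\big(2^{-r/2}+2e^{-(d'-1)/8}\big)(\|\zeta_j\|+\|\nu_j\|)+2|\zeta_j|(\{|t|>1/2\}).$$
By Parseval's identity and Minkowski's inequality, the $L^2$ norm of (14) is at most
$$E_\xi\sum_j\sup_l|\lambda_{jl}|\le3\cdot2^{-r/2}+14e^{-(d-2)/8}\le\gamma_r.\qquad∎$$

### A.4 Proof of Theorem 3.1

Since $d\log R/\epsilon>2$, increasing $C_0$ makes $N$ exceed any prescribed constant multiple of any prescribed power of $d\log R/\epsilon$. Errors never exceed one, so a failure probability of $\epsilon$ is harmless in the upper bounds.

**The statistical lower bound.** We use the usual two-point argument (Chen et al., 2018). Choose $u,u'$ with $\|u-u'\|=\min\{2,4\epsilon/(\kappa V)\}$. By (10), the two label-noisy laws are within total variation distance $\epsilon$. Their maximum, multiplied by $1-\epsilon$, has mass at most one. Completing it to a probability measure gives one law $Q$ that has the form (1) for both directions. By the triangle inequality and (10), every learner has expected error at least $c\min\{1,\epsilon/\kappa\}$ for one of them.

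**The upper bound in (a).** The function $\mathsf d$ is not constant, because $\mathsf d(\Pi z)=-\mathsf d(z)$. Choose $z_0,z_1$ so that $\varphi(t)=\mathsf d(z_0+tz_1)$ has $\varphi'(0)=1$. Let $K\ge1$ bound $|\varphi'|$ and $|\varphi''|$, and put $\chi(q)=E\varphi'(\sqrt q\,g_1)$. Gaussian integration by parts and $|\varphi|\le1$ give
$$\chi(q)^2\le\min\{K^2,1/q\}\le\frac{2K^2}{1+q}.$$
Also $|\chi(q)-1|\le K\sqrt q$.

Apply Lemma 2.2 to the feature law of $H$, with the constants $\sigma=\min\{1,\mu_0/(3KV')\}$ and $\Lambda=\sigma^{-2}$. Its hypothesis holds trivially, and we obtain $M_H(\Sigma)\preceq CI$. Define
$$\mathsf m=E_Q[s(Y)\chi(q(X))X]=E_g\Big[\Sigma^{-1/2}g\;E_Q\{s(Y)\varphi(g^\top\Sigma^{1/2}X)\}\Big].$$
By (4) and (6), single-layer queries give an estimate $\hat{\mathsf m}$ within $\epsilon$ of $\mathsf m$.

For every unit vector $v$,
$$E_H|\chi(q)\,v^\top X|\le\{2K^2v^\top M_H(\Sigma)v\}^{1/2}\le C .$$
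Hence (9) gives $\|\hat{\mathsf m}-\mathcal T(w_0)\|\le C\epsilon$, where
$$\mathcal T(w)=E_U[s_w(X)\chi(q(X))X].$$

It remains to invert this known map. Put $\mathcal R(w)=\mathcal T(w)-\mu w$. By Cauchy–Schwarz and (11), for every unit $v$,
$$\begin{aligned}|v^\top\{\mathcal R(w)-\mathcal R(w')\}|&\le K\,E_U\big[|s_w-s_{w'}|\sqrt q\,|v^\top X|\big]\\&\le KV'\sqrt{\operatorname{tr}\Sigma}\,\|w-w'\|\le\frac\mu2\|w-w'\|.\end{aligned}$$
Start from $w=0$ and iterate $w^+=w+\{\hat{\mathsf m}-\mathcal T(w)\}/\mu$, simulating $\mathcal T(w)$ to accuracy $\epsilon$. Then
$$\|w^+-w_0\|\le\tfrac12\|w-w_0\|+C\epsilon .$$
The iterates stay bounded, so each simulation has polynomial cost. After $\lceil\log_2(1/\epsilon)\rceil$ steps, $\|w-w_0\|\le C\epsilon$. Now apply (12).

**The lower bound in (b).** If $\log N>\sqrt d/40$, the statistical bound suffices. Otherwise put
$$r=\lceil10\log_2N\rceil,\qquad\alpha=\min\Big\{\frac\pi4,\ \frac{\epsilon\sqrt d}{4\pi JV\kappa r}\Big\}.$$
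Then $\gamma_r\le21N^{-5}$ and $\alpha\ge c\epsilon\ge c/N$.

Write $X=(\xi,\sqrt{d-\xi^2}\,\omega)$ and $u(v)=(\cos\alpha,\ v\sin\alpha)$, so that $d'=d-1$ and
$$u(v)^\top X=\xi\cos\alpha+t\sqrt{d-\xi^2}\sin\alpha .$$
Let $t'$ be an independent copy of $t$. A threshold $b$ can separate the values of this expression at $t$ and $t'$ only if
$$|\xi\cos\alpha-b|\le\sqrt d\,(|t|+|t'|)\sin\alpha .$$
The density of $\xi$ is at most $1/2$. Given $t,t'$, this event therefore has probability at most $\sqrt d\,(|t|+|t'|)\tan\alpha$. Integrating against the variation measure of $h$ gives
$$\mathsf a\le V\sqrt d\tan\alpha\;E\big[|t|(|t|+|t'|)\big]\le\frac{2V\sqrt d\tan\alpha}{d-1}\le\frac{4V\alpha}{\sqrt d}.$$
So Lemma A.2 applies.

For any query $f$, the function $\psi(j,x)=\ell(j,f(x))-\bar\ell$ is balanced, because $\bar\ell$ is constant. Answer $\bar\ell+\psi_0$ whenever this is valid, and answer the true value otherwise.

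Compare this with a reference run in which every answer is $\bar\ell+\psi_0$. Its queries and its output $\hat p_0$ are independent of $v$. By Markov's inequality and a union bound, the two runs differ with probability at most $N^3\gamma_r^2\le441N^{-7}$. By (10),
$$\mathrm{err}_{u(v)}(\hat p_0)+\mathrm{err}_{u(-v)}(\hat p_0)\ge\frac{\mu^2}{3V}\sin\alpha .$$
The error of the actual run, averaged over $v$, is thus at least $c\alpha-441N^{-7}\ge c\alpha/2$. This is the required bound.

**The upper bound in (b).** Choose $z$ with $\mathsf d(z)=\mathsf d_0>0$. Along the segment from $\Pi z$ to $z$, the function $\mathsf d$ takes every value in $[-\mathsf d_0,\mathsf d_0]$. Its first hitting point is a Borel function of that value. So for any Borel $k$ with $|k|\le1$, there is a network $f$ with $\mathsf d(f(x))=\mathsf d_0k(x)$. By (4), two queries give $E_Q[s(Y)k(X)]$ to within $C/N$.

Let $\omega=X/\|X\|$, with any fixed unit value at $X=0$. Put
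$$r=\min\Big\{\frac{\log N}8,\ \frac{\mu_0\sqrt d}{2V'}\Big\},\qquad a=\frac r{\sqrt d},\qquad F(v)=E_Q[s(Y)\sin(r\,v^\top\omega)].$$
For unit vectors $v,\omega$ and $g\sim N(0,I)$,
$$E\exp\{\sqrt r\,g^\top(v+\mathrm i\omega)\}=\exp(\mathrm ir\,v^\top\omega).$$
Taking imaginary parts gives
$$F(v)=E_g\Big[e^{\sqrt r\,g^\top v}\;E_Q\{s(Y)\sin(\sqrt r\,g^\top\omega)\}\Big]. \tag{15}$$
As with random Fourier features (Rahimi and Recht, 2007), the inner query does not depend on $v$. The weight has mean $e^{r/2}$ and second moment $e^{2r}$.

Estimate (15) from a block of $\lceil32e^{2r}/\epsilon^2\rceil$ draws of $g$. Fix $v$. With probability at least $3/4$, the sampling error is at most $\epsilon/2$ and the average weight is at most $8e^{r/2}$. This event depends only on the draws. On it, the total error is at most $\epsilon/2+Ce^{r/2}/N\le\epsilon$.

Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^d$ points. Take medians over $C\{d+\log(1/\epsilon)\}$ independent blocks. By Hoeffding's inequality, the resulting $\widehat F$ is within $\epsilon$ of $F$ on $\mathcal N$ with probability at least $1-\epsilon$. Since $e^{2r}\le N^{1/4}$, this uses at most $N$ queries.

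Choose $\hat w$ in the unit ball to minimize
$$\max_{v\in\mathcal N}\big|\widehat F(v)-E_U[s_w(X)\sin(a\,v^\top X)]\big| .$$
By (9), the value at $w_0$ is at most $2\epsilon$. Using $|\sin y-y|\le y^2/2$, (11) and $a\le\mu/(2V')$, we get
$$4\epsilon\ge a\mu\max_{v\in\mathcal N}v^\top(\hat w-w_0)-\frac{a^2V'}2\|\hat w-w_0\|\ge\frac{a\mu}4\|\hat w-w_0\| .$$
Since $1/a\le C(1+\sqrt d/\log N)$, (12) completes the proof. ∎

### A.5 Proof of Theorem 3.2

Use Lemma A.2 with $\xi$ constant, $d'=d$, $X=\sqrt d\,\omega$ and $u(v)=v$. Then $\mathsf a\le2E|t|\le2/\sqrt d$, so we may take $r=\lfloor\epsilon\sqrt d/(2\pi J\kappa)\rfloor$. Since $\epsilon\le\kappa$,
$$\gamma_r\le23\,e^{-\epsilon\sqrt d/(20J\kappa)} .$$

By symmetry of the loss, $\psi^\theta(j,x)=K^{-1}\nabla_\theta\ell(j,f_\theta(x))$ is balanced. Following Abbe and Boix-Adserà (2022), we compare the procedure with a run that does not see the data. In this reference run, the response at $\theta$ is $K\psi_0^\theta$ plus the Gaussian noise.

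Let $u$ be uniform. The reference iterates are independent of $u$ and of the sample. At each of them, the batch gradient differs from $K\psi_0^\theta$ by at most $K^2(1/n+\gamma_r^2)$ in mean square.

Condition on $u$, the sample and the learner's internal randomness, and consider the Kullback–Leibler divergence of the reference responses from the actual ones. By the chain rule, its expectation is at most
$$\frac{NK^2(1/n+\gamma_r^2)}{2\varsigma^2}.$$
By Pinsker's and Jensen's inequalities, the expected accuracies of the two runs differ by at most $\frac K{2\varsigma}\{N(1/n+\gamma_r^2)\}^{1/2}$.

For every $x$ on the sphere, $E_uh_j(u^\top x)=P(Y=j)$. The reference classifier is independent of $u$, so its mean accuracy is at most $\max_jP(Y=j)$. The stated bound thus holds on average over $u$, and hence for some $u$. ∎

### A.6 Proof of Theorem 3.3

If $\operatorname{tr}\Sigma\le2\epsilon$, then $E_Q[q/(1+q)]\le E_Pq+\epsilon\le3\epsilon$. Lemma 2.2, with $\sigma^2=\epsilon$ and $\Lambda=3$, therefore gives $M_Q(\Sigma)\preceq CI$. The rest of the argument is deterministic.

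For fixed $x$, we have $\Xi\Sigma^{1/2}x\sim N(0,q(x)I_m)$. Put $F_j^q(a,\vartheta)=EF_j(a+\sqrt q\,g,\vartheta)$ with $g\sim N(0,I_m)$. Then
$$\mathcal L'_{Q,\Sigma}(\theta)=E_QF_Y^{q(X)}(WX,\vartheta).$$
Differentiation under the expectations is justified by (A2). Gaussian integration by parts in each unit direction gives $\|\nabla_aF_j^q\|\le q^{-1/2}$. Hence
$$\|\nabla_aF_j^q\|^2\le\min\{K^2,1/q\}\le\frac{2K^2}{1+q}.$$

Fix $T\in\mathbb R^{m\times d}$ with $\|T\|=1$, and let
$$k(j,x)=\nabla_aF_j^{q(x)}(Wx,\vartheta)^\top Tx .$$
Then
$$E_Qk^2\le2K^2\operatorname{tr}\{TM_Q(\Sigma)T^\top\}\le CK^2,\qquad E_{P^\eta}k^2\le K^2 .$$
The positive and negative parts of $Q-P^\eta$ have mass at most $\epsilon$, and are dominated by $Q$ and $P^\eta$ respectively. Cauchy–Schwarz gives $|E_Qk-E_{P^\eta}k|\le CK\sqrt\epsilon$.

The $\vartheta$-gradients are bounded by $K$, so their means differ by at most $2K\epsilon$. Taking the supremum over $T$, we obtain
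$$\|\nabla\mathcal L'_{Q,\Sigma}-\nabla\mathcal L'_{P^\eta,\Sigma}\|\le CK\sqrt\epsilon .$$

Finally, (A2) gives $\|\nabla F_j^q-\nabla F_j\|\le K\sqrt{mq}$. Since $E_Pq\le2\epsilon$ and $E_P\|TX\|^2\le1$, another application of Cauchy–Schwarz yields
$$\|\nabla\mathcal L'_{P^\eta,\Sigma}-\nabla\mathcal L'_{P^\eta}\|\le2K\sqrt{2m\epsilon}.$$
Adding the two bounds proves (5). ∎
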